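# The Approximation Threshold for Weighted Metric Clustering with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Weighted Metric Clustering*, an $n$-point metric is split into a fixed number $k$ of clusters, and a pair of points placed in clusters $i$ and $j$ pays its distance times $A_{ij}$. Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev gave a PTAS for this problem and asked whether cardinality constraints can be handled. When the cluster sizes are prescribed, their method gives a 3-approximation.

We determine how far this factor can be improved, assuming that 3SAT has no $2^{n^{1-\Omega(1)}}$-time algorithm. The answer is a constant $\alpha^*$, defined by an explicit variational formula, with
$$2.504<\alpha^*\le 2.528 .$$
For every fixed $k$ and $\varepsilon>0$, we give a deterministic polynomial-time $(\alpha^*+\varepsilon)$-approximation. Under the assumption, for every $\varepsilon>0$ there is a fixed $k$ for which $\alpha^*-\varepsilon$ cannot be achieved in polynomial time. If interacting clusters have sizes within a constant factor of each other, the threshold is exactly $5/2$. For a sum of two objectives with different metrics, it is exactly $3$.

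## 1 Introduction

We study *Cardinality-Constrained Weighted Metric Clustering* (Card-WMC). The input is a metric $(V,d)$ on $n$ points, a symmetric non-negative $k\times k$ matrix $\mathbf A$, and positive integers $n_1,\dots,n_k$ with sum $n$. The goal is to partition $V$ into clusters with $|C_i|=n_i$ so as to minimize
$$\mathrm{cost}(C_1,\dots,C_k)=\sum_{i=1}^k\sum_{j=1}^k A_{ij}\sum_{u\in C_i}\sum_{v\in C_j}d_{uv}. \tag{$\star$}$$
Throughout, $k$ is a constant. For unbounded $k$, the problem contains metric Quadratic Assignment, which has no constant-factor approximation unless P = NP [Queyranne, 1986]. Different choices of $\mathbf A$ give several familiar problems.

**Partitioning with Given Sizes** The identity matrix gives Min-$k$-Sum with prescribed sizes. The matrix with zeros on the diagonal and ones elsewhere gives Min-$k$-Cut with prescribed sizes, including Min-Bisection.

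**Compact Location** Take $k=2$ and let $A_{11}$ be the only non-zero entry. The task is then to select $n_1$ points with the smallest average distance.

**Clustering on Manifolds with Outliers** Suppose we look for equal-sized clusters arranged along a chain, a grid, or another pattern, and discard the remaining points. The pattern goes into $\mathbf A$, and the discarded points form a cluster with a zero row. More generally, we call an instance *$\kappa$-balanced* if $n_i\le\kappa n_j$ whenever $A_{ij}>0$.

## 2 Previous Work and Our Results

Without cardinality constraints, $(\star)$ has a PTAS based on the Sherali–Adams relaxation [Avdiukhin et al., 2024]. For Min-$k$-Sum there is even a sublinear-time scheme [Karthik et al., 2026]. The rounding of Avdiukhin et al. does not preserve cluster sizes, and they list cardinality constraints and sums of objectives as open directions. Their auxiliary algorithm (Theorem B.3 there), which guesses centers and solves an assignment problem, does preserve sizes and has ratio 3. To our knowledge, this is the best previous guarantee for Card-WMC.

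**Special Matrices** With prescribed sizes, center-based algorithms give ratio 2 for Min-$k$-Sum and 3 for Min-$k$-Cut [Guttmann-Beck and Hassin, 1998, 2000], and ratio 2 for Compact Location [Radhakrishnan et al., 1993]. Metric Min-Bisection and its size-constrained cut variants have a PTAS [de la Vega, Karpinski, and Kenyon, 2004].

**Hardness** In Gap-Clique$(\gamma)$, we are given a graph $G$ and an integer $K$, and must distinguish two cases:

- YES: $G$ has a $K$-clique.
- NO: every set of $K$ vertices spans at most $\gamma\binom K2$ edges.

The *Almost-ETH* states that there is no $c>0$ for which 3SAT on $n$ variables can be decided in time $O(2^{n^{1-c}})$. We use it only through the following consequence of Theorem 1 of Manurangsi [2026].

**Fact 2.1.** *Under Almost-ETH, Gap-Clique$(\gamma)$ has no polynomial-time algorithm for any fixed $\gamma>0$.*

Giving edges length 1 and non-edges length 2 turns this into a lower bound of $2-\varepsilon$ for Compact Location. Earlier work therefore places the threshold for Card-WMC between 2 and 3.

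### 2.1 Main Result

We answer the following question:

*Which ratio is achievable in polynomial time for $(\star)$ when the cluster sizes are prescribed?*

The answer is neither 2 nor 3. It is the constant $\alpha^*\in(2.504,\,2.528]$ defined in Section 3.

**Theorem 2.2.** *Let $\varepsilon>0$.*

1. *For every fixed $k$, Card-WMC has a deterministic polynomial-time $(\alpha^*+\varepsilon)$-approximation. For every fixed $k$ and $\kappa$, the ratio improves to $5/2+\varepsilon$ on $\kappa$-balanced instances.*
2. *Under Almost-ETH, there is a fixed $k$ for which Card-WMC has no polynomial-time $(\alpha^*-\varepsilon)$-approximation. There is also a fixed matrix $\mathbf A$ for which $1$-balanced instances have no polynomial-time $(5/2-\varepsilon)$-approximation.*

Since $\alpha^*>5/2$, interactions between clusters of very different sizes make the problem strictly harder under this assumption. Appendix C shows that, for a sum of two objectives, the factor 3 is optimal under the same assumption.

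**Our Techniques** Consider two small optimal clusters at average distance 1, each hidden among many other points. An algorithm can guess a constant number of their members. It then has two options for each cluster:

- *Stay:* use any points whose distances to the guessed points look right.
- *Move:* use the points nearest to one guessed member of the cluster.

In the basic hard case, the pair pays 3 if both clusters stay, 3 if both move, and 2 if exactly one moves. Choosing who moves is thus a Max-Cut problem on the pattern $\mathbf A$, and a fair coin gives $5/2$. The constant changes in general because a small cluster always finds room near a large hidden one, while the converse can fail.

The lower bound takes the pattern to be an expander of large girth, and shows that these two options are essentially the only ones. The algorithm shows that both options are available in every metric, with the sizes preserved exactly.

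Several ingredients come from earlier work. Tying expander vertices to terminals resembles the 0-Extension gap of Calinescu, Karloff, and Rabani [2005]. Our potential argument is in the style of Frieze and Kannan [1996] and Raghavendra and Tan [2012]. Our heavy points correspond to the candidate sets of Avdiukhin et al. [2024]. The last step is pipage rounding [Ageev and Sviridenko, 2004].

## 3 The Threshold Constant

A *type* is a pair $\sigma=(r_\sigma,R_\sigma)$ with $0\le r_\sigma\le R_\sigma\le 2r_\sigma$. Informally, $r_\sigma$ is the distance to the nearest guessed point, and $R_\sigma$ is the price of moving. Given moving probabilities $p_\sigma\in[0,1]$, define the *length* and the *excess* of a pair of types by
$$\ell(\sigma,\tau)=\max\{r_\sigma,\ r_\tau,\ \min(R_\sigma,R_\tau)\},$$
$$\chi_p(\sigma,\tau)=p_\sigma R_\sigma+p_\tau R_\tau+2(1-p_\sigma)(1-p_\tau)\min(r_\sigma,r_\tau).$$

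**Definition 3.1.** A *template* is a finite set of types with weights $w_{\sigma\tau}\ge0$ on unordered pairs, where $\sigma=\tau$ is allowed. If $\sum w_{\sigma\tau}\ell(\sigma,\tau)>0$, its *value* is
$$1+\min_p\frac{\sum w_{\sigma\tau}\,\chi_p(\sigma,\tau)}{\sum w_{\sigma\tau}\,\ell(\sigma,\tau)}.$$
We let $\alpha^*$ be the supremum of the values of all templates.

If $R_\sigma=2r_\sigma$, then $\chi_p$ is non-decreasing in $p_\sigma$, so we may take $p_\sigma=0$ in the minimum. The template with the single type $(1,1)$ has value $1+\min_p\big(2p+2(1-p)^2\big)=5/2$.

**Proposition 3.2.** $\ \frac52+\frac3{748}\le\alpha^*\le 2.528$.

*Proof.* **Lower bound.** Take the types $a=(1,1)$, $b=(1,\frac76)$, $c=(\frac76,\frac73)$, with $w_{aa}=25$, $w_{ab}=5$, $w_{bc}=1$ and all other weights zero. Then $\sum w\ell=187/6$. Set $p_c=0$, $p_a=\frac12+t$, and $p_b=q$. We get
$$\sum w\left(\chi_p-\tfrac32\ell\right)=50t^2+5\left(\tfrac q6+t(2q-1)\right)+\left(\tfrac14-\tfrac{5q}6\right)\ge 50t^2-5|t|+\tfrac14\ge\tfrac18 .$$
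Hence the value is at least $\frac52+\frac18\cdot\frac6{187}$.

**Upper bound.** A non-zero type with $z=R/r$ gets $p(z)=\frac35\max(0,4-3z)$. The zero type is treated as having $z=2$. Consider a pair of positive length $\ell$ with $R_\sigma\le R_\tau$, and let $z,z'$ be the ratios of $\sigma,\tau$. Since $\ell\ge R_\sigma$ and $\ell\ge r_\tau$,
$$\chi_p/\ell\le p(z)+z'p(z')+y\,(1-p(z')),\qquad y=2(1-p(z))/z .$$
If $z>4/3$, replacing $z$ by $4/3$ only increases this bound. So let $x=1/z\in[\frac34,1]$, which gives $p(z)=2.4-1.8/x$ and $y=3.6-2.8x$. For every $z'$ we have $p(z')(z'-y)\le0.45(\frac43-y)^2$. Therefore
$$\frac{\chi_p}{\ell}\le 6-\frac{1.8}x-2.8x+0.45\Big(2.8x-\frac{34}{15}\Big)^2=1.528-\frac{1-x}{x}\big(3.528x^2-4.984x+1.8\big).$$
The last quadratic has negative discriminant, so $\chi_p\le1.528\,\ell$. ∎

## 4 Lower Bound

In this section, we turn any template into a family of hard instances. Fix a template of value $\alpha$. By continuity, at an arbitrarily small loss in $\alpha$, we may assume that its data are rational and that all $r_\sigma>0$. Normalize so that $\sum w\ell=1$, and number the types $0,\dots,t-1$ by non-decreasing $R$. Let $\ell_{\min}>0$ be the smallest length. Constants in $O(\cdot)$ depend only on the template, and $\varepsilon>0$ is a sufficiently small rational.

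### 4.1 The Pattern Graph

For arbitrarily large $J$, there are connected $J$-regular graphs of arbitrarily large girth whose eigenvalues, other than the top one, are at most $2\sqrt J$ in absolute value [Lubotzky, Phillips, and Sarnak, 1988]. Fix such a graph $H$ on vertices $1,\dots,m$, with $J\ge\varepsilon^{-2}$ and girth at least $\varepsilon^{-3}$. By the expander mixing lemma [Alon and Chung, 1988], the number $e(X,Y)$ of adjacent ordered pairs in $X\times Y$ satisfies
$$\left|\frac{e(X,Y)}{Jm}-\frac{|X||Y|}{m^2}\right|\le2\varepsilon. \tag{1}$$

Give each vertex $a$ a type $\tau(a)$, using every type at least $m/(2t)$ times, and write $r_a,R_a$ for its parameters. An edge $ab$ gets length $\ell_{ab}=\ell(\tau(a),\tau(b))$. Spread each weight $w_{\sigma\tau}$ evenly over the edges whose ends have types $\sigma$ and $\tau$, and call the resulting edge weights $\omega_{ab}$. By (1), $\omega_{ab}=O(1/(Jm))$.

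Let $h$ be the shortest-path metric of $H$. Let $h_2(a,b)$ be the least length of a walk from $a$ to $b$ with *at least two edges*. For every edge $ab$,
$$\ell_{ab}+2\min(r_a,r_b)\le h_2(a,b)\le3\ell_{ab}. \tag{2}$$
The upper bound is clear. For the lower bound, the girth implies that a walk of length at most $3\ell_{ab}$, together with $ab$, lies in a tree. So it either crosses $ab$ three times, or crosses $ab$ once and another edge at $a$ or $b$ twice.

For a map $\varphi:V(H)\to V(H)$, let $h_\varphi(a,b)=h_2(a,b)$ if $\varphi$ fixes both $a$ and $b$. Otherwise, let $h_\varphi(a,b)=h(\varphi(a),\varphi(b))$.

**Lemma 4.1.** *If $\tau(\varphi(a))\ge\tau(a)$ for all $a$, then*
$$\sum_{ab\in E(H)}\omega_{ab}\,h_\varphi(a,b)+\frac\varepsilon m\sum_a h(a,\varphi(a))\ge\alpha-O(\varepsilon).$$

*Proof.* Fix a shortest path from each $a$ to $\varphi(a)$, and let $\delta_a$ be its length. If $\varphi(a)\ne a$, then $\delta_a\ge R_a$. Indeed, $R_{\varphi(a)}\ge R_a$, so a one-edge path has length at least $R_a$. A longer path has length at least $r_a+r_{\varphi(a)}\ge R_a$.

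Since $\alpha<3$, we may assume that the second term in the statement is at most 3. Then at most $3\varepsilon m$ vertices have $\delta_a>\varepsilon^{-2}$. Call an edge *bad* if it touches such a vertex or is the first edge of one of the fixed paths. There are at most $3\varepsilon Jm+m$ bad edges, so their total weight is $O(\varepsilon)$.

Let $ab$ be any other edge. The walk from $\varphi(a)$ to $a$, then to $b$, then to $\varphi(b)$ is non-backtracking. Both it and a shortest path between its ends have $O(\varepsilon^{-2})$ edges, so by the girth they coincide. Thus $h(\varphi(a),\varphi(b))=\delta_a+\ell_{ab}+\delta_b$. With $I_a=\mathbb 1\{\varphi(a)\neq a\}$, this and (2) give
$$h_\varphi(a,b)\ge\ell_{ab}+I_aR_a+I_bR_b+2(1-I_a)(1-I_b)\min(r_a,r_b).$$

Let $p_\sigma$ be the fraction of vertices of type $\sigma$ with $I_a=1$. Take a uniform adjacent ordered pair $(a,b)$ of types $(\sigma,\tau)$. By (1), the law of $(I_a,I_b)$ is within $O(\varepsilon)$ of independent coins with biases $p_\sigma,p_\tau$. So the $\omega$-weighted sum of the right-hand side over all edges is at least $\sum w(\ell+\chi_p)-O(\varepsilon)\ge\alpha-O(\varepsilon)$. Removing the bad edges loses $O(\varepsilon)$. ∎

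### 4.2 The Reduction

Let $(G,K)$ be an instance of Gap-Clique$(\gamma)$ on $N$ vertices, where $\gamma=\varepsilon/(8m^2)$. We assume $4m^2/\varepsilon\le K<N$, since other instances are solvable by brute force. Put $\zeta=\varepsilon^2/(48m^4)$ and $\beta_a=\ell_{\min}\zeta^a$.

**Points** At each *position* $a\in V(H)$ we place two sets:

- a *cloud* $Y_a$, consisting of $N^{\tau(a)}$ points labeled $x$ for every vertex $x$ of $G$;
- an *anchor* $B_a$, consisting of $K$ unlabeled points.

For distinct points $u,v$ at positions $a,b$, set
$$d_{uv}=\begin{cases}\beta_a&\text{if }u,v\in B_a,\\ \ell_{ab}&\text{if }ab\in E(H)\text{ and }u,v\text{ have labels adjacent in }G,\\ h_2(a,b)&\text{otherwise.}\end{cases}$$

A distance of the last two kinds is the length of a non-empty walk in $H$, and it is at most $h_2(a,b)$. This gives the triangle inequality for triples with no two points in one anchor. Two points of one anchor have equal distances to any third point, and these are at least their mutual distance. Hence $d$ is a metric. Note that always $d_{uv}\ge h(a,b)$.

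**Clusters** There are $k=2m+1$ clusters: a cluster $C_a$ of size $KN^{\tau(a)}$ and a cluster $C_a'$ of size $K$ for each $a$, and one cluster for all remaining points. Write $\bar d(X,Y)$ for the average distance over $X\times Y$. Since the sizes are prescribed, we can choose $\mathbf A$ so that $(\star)$ equals
$$\sum_{ab\in E(H)}\omega_{ab}\,\bar d(C_a,C_b)+\frac\varepsilon m\sum_a\bar d(C_a,C_a')+\frac\varepsilon m\sum_a\frac{\bar d(C_a',C_a')}{\beta_a}. \tag{3}$$

**Theorem 4.2.** *In the YES case, $\mathrm{OPT}\le1+O(\varepsilon)$. In the NO case, $\mathrm{OPT}\ge\alpha-O(\varepsilon)$.*

*Proof.* **YES case.** Let $C_a$ consist of the points of $Y_a$ labeled by the clique, and let $C_a'=B_a$. By (2), $\bar d(C_a,C_b)\le(1+2/K)\ell_{ab}$ on every edge. The other two terms of (3) are $O(\varepsilon)$.

**NO case.** It suffices to consider a clustering of cost at most 3. Draw $u_a\in C_a$ and $u_a'\in C_a'$ uniformly and independently. We bound the probabilities of four kinds of events.

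*(i) $u_a'\notin B_a$.* A point outside $B_a\cup\dots\cup B_m$ is at distance at least $\beta_a/\zeta$ from every other point. By (3), $\bar d(C'_a,C'_a)\le3m\beta_a/\varepsilon$. So such points form at most a fraction $f=6m\zeta/\varepsilon$ of $C_a'$. Applied to $C'_{a+1},\dots,C'_m$, this shows that these clusters occupy all but $(m-a)fK$ points of $B_{a+1}\cup\dots\cup B_m$. Hence $\Pr[u_a'\notin B_a]\le mf$.

*(ii) $u_a$ lies in an anchor.* By (i), at most $m^2fK$ anchor points lie outside the clusters $C'_b$. So this has probability at most $m^2f$.

*(iii) $u_a$ lies in a cloud of type less than $\tau(a)$.* These clouds contain at most $mN^{\tau(a)}$ points in total. So this has probability at most $m/K$.

*(iv) For an edge $ab$, we have $u_a\in Y_a$ and $u_b\in Y_b$, with adjacent labels.* For each $x$, the probability that $u_a$ lies in $Y_a$ and has label $x$ is at most $1/K$, and likewise for $b$. The probability of (iv) is bilinear in these two sub-probability vectors. It is therefore at most its largest value over uniform distributions on $K$-sets $X,X'\subseteq V(G)$. By averaging over $K$-subsets, $X\cup X'$ has edge density at most $\gamma$. So the probability is at most $\gamma(2K)^2/K^2=4\gamma$.

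By the choice of $\zeta$, $K$, and $\gamma$, with probability at least $1-\varepsilon$ none of these events occurs. In that case, let $\varphi(a)$ be the position of $u_a$. Then $\tau(\varphi(a))\ge\tau(a)$. Also $d_{u_au_b}\ge h_\varphi(a,b)$ on every edge, and $d_{u_au_a'}\ge h(a,\varphi(a))$. Taking expectations and applying Lemma 4.1, the first two terms of (3) sum to at least $(1-\varepsilon)(\alpha-O(\varepsilon))$. ∎

The reduction takes polynomial time, and $k$ depends only on the template and $\varepsilon$. Choosing $\alpha$ close to $\alpha^*$ and applying Fact 2.1 proves the first claim of Theorem 2.2(2).

For the second claim, use the single type $(1,1)$. All clusters appearing in (3) then have size $K$. After multiplying (3) by $K^2$, the matrix $\mathbf A$ does not depend on $(G,K)$.

## 5 Main Algorithm

We now describe the matching algorithm. Its analysis is in Appendices A and B. From here on, constants in $O(\cdot)$ are absolute. Let $1/\varepsilon$ be a large even integer, and set
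$$\theta=1+\varepsilon,\qquad M=k/\varepsilon^3,\qquad \eta=\varepsilon^2/M,\qquad \delta=\eta\varepsilon^4 .$$

For vectors $\mu,\nu\in\mathbb R^V$ and a function $f$ on $V$, write $f(\mu)=\sum_u\mu(u)f(u)$ and $d(\mu,\nu)=\sum_{u,v}\mu(u)\nu(v)d_{uv}$. A point is identified with its unit mass.

A *fractional clustering* is a tuple of probability vectors $\mu_1,\dots,\mu_k$ with $\sum_in_i\mu_i(u)=1$ for all $u$. The cost of any tuple is $\sum_{i,j}A_{ij}n_in_j\,d(\mu_i,\mu_j)$. Fix an optimal clustering $C_1,\dots,C_k$, let $\mu_i^*$ be uniform on $C_i$, and put $D_{ij}=d(\mu_i^*,\mu_j^*)$.

**Algorithm Outline** The algorithm runs $\lceil k/\delta\rceil$ rounds. In each round, Stage I computes a fractional clustering that imitates $\mu^*$ on a constant number of tests. Stage II moves part of it and rounds the result.

In total, the algorithm makes a constant number of guesses, each among polynomially many options. It tries all of them, discards branches in which a step fails, and returns the cheapest clustering found. We analyze the branch with correct guesses.

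One kind of guess recurs. Let $f\ge0$ be a known function. Its average over an unknown non-empty set $X\subseteq V$ lies in $[F/n,F]$, where $F=\max_Xf$ has at most $n$ possible values. So we can guess an upper estimate of this average that is accurate within a factor $\theta$.

**Centers and Net** Guess a point $c_i\in V$ minimizing $d(c_i,\mu_i^*)$, and a number $\Delta_i$ with $d(c_i,\mu_i^*)\le\Delta_i\le2d(c_i,\mu_i^*)$. Minimality gives $d(c_i,\mu_i^*)\le D_{ij}$ for all $j$. Hence
$$\Delta_i\le2D_{ij},\qquad d(c_i,\mu_j^*)\le2D_{ij},\qquad d(c_i,c_j)\le3D_{ij}. \tag{4}$$

Call cluster $i$ *tiny* if $n_i<1/\varepsilon$, and guess the tiny clusters entirely. Then guess a set $S$ containing the centers and the tiny clusters, such that $r(u)=\min_{s\in S}d_{us}$ satisfies
$$r(\mu_i^*)\le\Delta_i,\qquad \mathbb E_{u\sim\mu_i^*}\,(r(u)-d_{uv})_+\le\varepsilon\Delta_i\quad\text{for all }i\text{ and all }v\in V. \tag{5}$$
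Such a set exists with $|S|\le k+2k/\varepsilon$. The first inequality holds because $c_i\in S$. If the second fails for $i$ and $v$, adding $v$ to $S$ lowers $r(\mu_i^*)$ by more than $\varepsilon\Delta_i$. This can happen at most $1/\varepsilon$ times for each $i$.

Relative to cluster $i$, a point $u\in V$ is:

- *far* if $d(u,c_i)>\Delta_i/\varepsilon$;
- *pinned* if it is not far and $r(u)\le\varepsilon\Delta_i$;
- in the *core* $Z_i$ otherwise.

Let $\rho_i(u)$ be the distance from $u$ to its $(Mn_i)$-th nearest point of $Z_i$, or $\infty$ if $|Z_i|<Mn_i$.

**Stage I** We maintain a polytope $\mathcal K$ containing $\mu^*$. Initially it consists of the fractional clusterings that agree with $\mu^*$ on the tiny clusters. At the start of a round, let $\mu$ minimize the *energy* $\mathcal E(\mu)=\sum_in_i\|\mu_i\|_2^2$ over $\mathcal K$. This convex quadratic program can be solved exactly in polynomial time [Kozlov, Tarasov, and Khachiyan, 1980].

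A point $u\in Z_i$ is *heavy* for $i$ if $n_i\mu_i(u)\ge\eta$, and *light* otherwise. For a light point, round $r(u)$ and $\rho_i(u)$ up to multiples $\bar r,\bar\rho$ of $\varepsilon\Delta_i$, and give it the type
$$\big(\bar r,\ \min\{2\bar r,\max(\bar r,\bar\rho)\}\big).$$
All other points get the type $(0,0)$. Since $r\le\Delta_i/\varepsilon$ on $Z_i$, each cluster has $O(\varepsilon^{-4})$ types.

The *cells of cluster $i$* partition $V$ according to three attributes: the nearest point of $S$ (with ties broken in a fixed way), the class (far, pinned, heavy, or light), and the type. Cells of different clusters are regarded as distinct. The number of cells is bounded in terms of $k$ and $\varepsilon$.

For a cell $P$ of cluster $i$, write $(r_P,R_P)$ for its type, and guess $\pi_P=\mu_i^*(P)$ exactly. Add the constraint $\mu_i'(P)=\pi_P$, where $\mu'$ denotes the variable of the polytope. From now on, ignore cells with $\pi_P=0$. Let $\mu_P,\mu'_P,\mu^*_P$ be the restrictions of $\mu_i,\mu'_i,\mu^*_i$ to $P$, divided by $\pi_P$. The last two are probability vectors.

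Next, guess the following objects, whose correct values are specified in Appendix A:

- for each cell $P$, a point $s_P\in P$ and a number $p_P\in\{0,\varepsilon,\dots,1-\varepsilon\}$, with $p_P=0$ if $R_P=2r_P$;
- for each ordered pair of cells $P,Q$, a point $b_{PQ}\in P$;
- for each ordered pair of clusters $i,j$, a point $u_{ij}\in V$.

To *test* a function $f\ge0$ on $P$ means to guess a number $y\in[f(\mu_P^*),\theta f(\mu_P^*)]$ and add the constraint $f(\mu'_P)\le y$. On every cell $P$, we test
$$d(s,\cdot)\ \text{ for all }s\in S,\qquad\text{and}\qquad d(s_Q,\cdot),\ \ d(b_{QP},\cdot),\ \ d(\mu_Q,\cdot)\ \text{ for all cells }Q.$$
Finally, let
$$X_{ij}(u)=\{v\in Z_i:\ v\text{ is light for }j,\ d_{uv}<\rho_i(u)\}.$$
Guess $\mu_j^*(X_{ij}(u_{ij}))$ exactly, and require $\mu'_j$ to give this set the same mass.

All new constraints are linear and hold for $\mu^*$. We add them to $\mathcal K$ permanently, and from now on let $\mu'$ be the new energy minimizer.

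**Stage II** Put $q_P=1-p_P$. If $p_P>0$, then $R_P<2r_P$, so $P$ is light and $\rho_i(s_P)\le R_P$. In this case let $\xi_P$ be uniform on the $Mn_i$ points of $Z_i$ nearest to $s_P$. Summing over the cells of cluster $i$ with $p_P>0$, define
$$\mathrm{out}_i=\sum_P\pi_Pp_P\,\mu'_P,\qquad \mathrm{in}_i=\sum_P\pi_Pp_P\,\xi_P,\qquad \tilde\mu_i=\mu'_i-\mathrm{out}_i+\mathrm{in}_i .$$
The arriving mass of cluster $i$ evicts the mass $e_{ji}(v)=n_i\,\mathrm{in}_i(v)\,\mu'_j(v)$ of each cluster $j$. The evicted mass goes to the vacated places:
$$\nu_j=\tilde\mu_j+\sum_{i:\ \mathrm{out}_i\ne0}\left(\|e_{ji}\|_1\frac{\mathrm{out}_i}{\|\mathrm{out}_i\|_1}-e_{ji}\right).$$
We round $\nu$ to a clustering with the prescribed sizes using Lemma B.2.

**Theorem 5.1.** *The algorithm runs in polynomial time for fixed $k$ and $\varepsilon$, and returns a clustering of cost at most $(\alpha^*+O(\varepsilon))\mathrm{OPT}$. On $(1/\varepsilon)$-balanced instances, the cost is at most $(5/2+O(\varepsilon))\mathrm{OPT}$.*

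Taking $\varepsilon$ small enough proves Theorem 2.2(1).

## 6 Conclusion

Under Almost-ETH, prescribing the cluster sizes moves the approximation threshold of Weighted Metric Clustering from 1 to $\alpha^*$, and to $5/2$ on balanced instances. We have located $\alpha^*$ to within one percent, but we do not know a closed form for it. Our lower bounds need $k$ to grow as $\varepsilon\to0$, so they do not determine the threshold for each individual $k$. The exponent in our running time is also large, and a practical algorithm with ratio below 3 would be of interest.

## A Analysis of Stage I

Throughout, $P$ is a cell of cluster $i$ and $Q$ is a cell of cluster $j$. Put
$$d_{PQ}=d(\mu_P^*,\mu_Q^*),\qquad w_{PQ}=A_{ij}n_in_j\pi_P\pi_Q .$$
Summing over all ordered pairs of cells gives $\sum w_{PQ}d_{PQ}=\sum w_{PQ}D_{ij}=\mathrm{OPT}$. By the definition of types, every $u\in P$ satisfies
$$r_P\le r(u)+\varepsilon\Delta_i,\qquad R_P\le\max(r(u),\rho_i(u))+\varepsilon\Delta_i. \tag{6}$$
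In particular, $\sum_P\pi_Pr_P\le2\Delta_i$, where the sum is over the cells of cluster $i$.

### A.1 The Correct Guesses

All choices below depend only on $\mu$ and the optimal clustering. They do not depend on $\mu'$.

**Witnesses.** The point $b_{PQ}$ maximizes $d(b,\mu_Q)-\theta\,d(b,\mu_Q^*)$ over $b\in P$. The point $u_{ij}$ maximizes $\mu_j^*(X_{ij}(u))$ over $u\in V$.

**Moving probabilities.** Call $(P,Q)$ *critical* if $\min(r_P,r_Q)>2\varepsilon\max(\Delta_i,\Delta_j)$. Both cells are then light. We associate a pair of types $T_{PQ}$ with $(P,Q)$:

- If $(P,Q)$ is critical, $T_{PQ}$ consists of the types of $P$ and $Q$.
- Otherwise, we keep the type with the larger $r$ (either one, in a tie) and replace the other by $(0,0)$.

Adding weight $w_{PQ}$ to $T_{PQ}$ for all $P,Q$ defines a template. Let $p^\circ$ minimize its total excess, with $p^\circ=0$ on types with $R=2r$. By Definition 3.1,
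$$\sum w_{PQ}\,\chi_{p^\circ}(T_{PQ})\le(\alpha^*-1)\sum w_{PQ}\,\ell(T_{PQ}). \tag{7}$$
If the total length is zero, both sides vanish.

For $(1/\varepsilon)$-balanced instances, we instead take $p^\circ=\frac12$ on types with $R<2r$, and $p^\circ=0$ on the others. In both cases, $p_P$ is the value of $p^\circ$ at the type of $P$, rounded down to $\{0,\varepsilon,\dots,1-\varepsilon\}$.

**Representatives.** The points $s_P$ satisfy
$$\sum w_{PQ}\Big[p_Pq_Q\,d(s_P,\mu_Q^*)+q_Pp_Q\,d(\mu_P^*,s_Q)+p_Pp_Q\,d(s_P,s_Q)\Big]\le\sum w_{PQ}(1-q_Pq_Q)\,d_{PQ}. \tag{8}$$
Such points exist, because independent draws $s_P\sim\mu_P^*$ satisfy (8) in expectation. When $P=Q$, the last distance is zero, which only helps.

### A.2 A Stable Round

Since $n_i\mu_i(u)\le1$, the energy lies in $[0,k]$. The minimizer $\mu'$ of one round is the $\mu$ of the next. Hence some round has $\mathcal E(\mu')-\mathcal E(\mu)\le\delta$. **We fix this round for the rest of Appendices A and B.**

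The point $\mu$ minimizes $\mathcal E$ over a convex set containing $\mu'$, so $\sum_jn_j\langle\mu_j,\mu_j'-\mu_j\rangle\ge0$. Therefore $\sum_jn_j\|\mu_j'-\mu_j\|_2^2\le\delta$. By Cauchy–Schwarz,
$$\sum_{v\in X}|\mu'_j(v)-\mu_j(v)|\le\varepsilon^2\qquad\text{whenever }|X|\le n_j/\eta. \tag{9}$$

The first lemma says that the light part of a cluster offers room to any cluster that is not much larger.

**Lemma A.1.** *If $n_i\le n_j/\varepsilon$, then $\mu_j^*(X_{ij}(u))\le2\varepsilon$ for every $u\in V$.*

*Proof.* It suffices to consider $X=X_{ij}(u_{ij})$. By the definition of $\rho_i$, we have $|X|<Mn_i\le\varepsilon n_j/\eta$. All points of $X$ are light for $j$, so $\mu_j(X)\le\varepsilon$. By (9), $\mu_j^*(X)=\mu_j'(X)\le\varepsilon+\varepsilon^2$. ∎

Let $\lambda_{PQ}=R_P$ if $(P,Q)$ is critical and $n_i\le n_j/\varepsilon$, and let $\lambda_{PQ}=r_P$ otherwise. Put $L_{PQ}=\max(\lambda_{PQ},\lambda_{QP})$. The size condition holds in at least one direction, so $\ell(T_{PQ})\le L_{PQ}$.

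**Lemma A.2.** $\ \sum w_{PQ}L_{PQ}\le(1+O(\varepsilon))\mathrm{OPT}$.

*Proof.* Fix $i,j$. Draw $u\sim\mu_i^*$ and $v\sim\mu_j^*$ independently, and let $P,Q$ be their cells. We have $L_{PQ}\le d_{uv}+(\lambda_{PQ}-d_{uv})_++(\lambda_{QP}-d_{uv})_+$. By symmetry, it suffices to show that $\mathbb E(\lambda_{PQ}-d_{uv})_+=O(\varepsilon)D_{ij}$.

Consider two exceptional events:

1. $v$ is far for $i$.
2. $n_i\le n_j/\varepsilon$ and $v\in X_{ij}(u)$.

We claim that outside these events $\lambda_{PQ}\le\max(r(u),d_{uv})+\varepsilon\Delta_i$. If $\lambda_{PQ}=r_P$, this follows from (6). Otherwise the pair is critical and $n_i\le n_j/\varepsilon$. Then $v$ is light for $j$, so $r(v)>\varepsilon\Delta_j$, and (6) gives $r(v)\ge r_Q/2>\varepsilon\Delta_i$. Since $v$ is not far for $i$, it lies in $Z_i$. Since $v\notin X_{ij}(u)$, we get $d_{uv}\ge\rho_i(u)$, and (6) proves the claim. By (5), the non-exceptional outcomes contribute at most $2\varepsilon\Delta_i$.

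On the exceptional events, we use the bound $\lambda_{PQ}\le2r(u)+2\varepsilon\Delta_i$. Its right-hand side depends only on $u$ and has mean at most $4\Delta_i$. By Markov's inequality, the first event contributes at most $4\varepsilon\,d(c_i,\mu_j^*)$. By Lemma A.1, the second contributes at most $8\varepsilon\Delta_i$. Now apply (4). ∎

Let $\alpha=5/2$ for $(1/\varepsilon)$-balanced instances and $\alpha=\alpha^*$ otherwise. Put
$$\chi_{PQ}=p_PR_P+p_QR_Q+2q_Pq_Q\min(r_P,r_Q).$$

**Lemma A.3.** $\ \sum w_{PQ}\,\chi_{PQ}\le(\alpha-1+O(\varepsilon))\mathrm{OPT}$.

*Proof.* We first show that $\sum w_{PQ}\chi_{p^\circ}(T_{PQ})\le(\alpha-1)\sum w_{PQ}L_{PQ}$. For $\alpha=\alpha^*$, this follows from (7).

In the balanced case, consider a pair with $w_{PQ}>0$. If it is not critical, its excess is at most $\max(r_P,r_Q)\le L_{PQ}$. If it is critical, then $L_{PQ}=\max(R_P,R_Q)$, and a type with $p^\circ=0$ has $r=R/2\le L_{PQ}/2$. There are three cases:

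- If both types have $p^\circ=\frac12$, each of the three terms of the excess is at most $L_{PQ}/2$.
- If exactly one does, two terms remain, and each is at most $L_{PQ}/2$.
- If neither does, the excess is $2\min(r_P,r_Q)\le L_{PQ}$.

It remains to compare $\chi_{PQ}$ with $\chi_{p^\circ}(T_{PQ})$. Restoring the replaced type of a non-critical pair adds at most $4\min(r_P,r_Q)=O(\varepsilon)D_{ij}$. Rounding $p^\circ$ down adds at most $4\varepsilon r_P$. Both errors sum to $O(\varepsilon)\mathrm{OPT}$, and Lemma A.2 finishes the proof. ∎

Next, we bound the cost of a pair of cells that both stay.

**Lemma A.4.** *For all $i,j$, summing over the cells $P$ of $i$ and $Q$ of $j$,*
$$\sum\pi_P\pi_Q\Big(d(\mu_P',\mu_Q')-d_{PQ}-2\min(r_P,r_Q)\Big)_+=O(\varepsilon)D_{ij}.$$

*Proof.* Let $s\in S$ be the common nearest net point of $P$. The tests and the triangle inequality give
$$d(\mu_P',\mu_Q')\le d(s,\mu_P')+d(s,\mu'_Q)\le\theta\big(d(s,\mu_P^*)+d(s,\mu_Q^*)\big)\le\theta\big(d_{PQ}+2r(\mu_P^*)\big). \tag{10}$$
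The factor $\theta$ costs $O(\varepsilon)D_{ij}$ in total. Up to exchanging the roles of $P$ and $Q$, every pair falls into one of four cases.

*Both are light, and $r_P\le r_Q$.* Use (10) and $r(\mu_P^*)\le r_P$.

*$P$ is pinned.* Use (10) and $r(\mu_P^*)\le\varepsilon\Delta_i$.

*$Q$ is far.* By Markov's inequality, the far cells of $j$ have total mass at most $\varepsilon$. So the terms $2r(\mu_P^*)$ in (10) contribute at most $2\varepsilon\Delta_i$.

*$P\subseteq Z_i$ and $Q$ is heavy.* By (4), all distances between $Z_i$ and $Z_j$ are at most some $\Lambda=O(D_{ij}/\varepsilon)$. Let $g_Q=\|\mu_Q'-\mu_Q\|_1$. For $b=b_{PQ}$, the test on $Q$ gives
$$d(b,\mu_Q)\le d(b,\mu_Q')+\Lambda g_Q\le\theta\,d(b,\mu_Q^*)+\Lambda g_Q .$$
By the choice of $b_{PQ}$, the inequality between the outer terms holds for every $b\in P$. Average it over $\mu_P^*$, and use the test of $d(\mu_Q,\cdot)$ on $P$:
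$$d(\mu_P',\mu_Q')\le d(\mu_P',\mu_Q)+\Lambda g_Q\le\theta\,d(\mu_P^*,\mu_Q)+\Lambda g_Q\le\theta^2d_{PQ}+3\Lambda g_Q .$$
At most $n_j/\eta$ points are heavy for $j$, so (9) gives $\sum_{Q\text{ heavy}}\pi_Qg_Q\le\varepsilon^2$. This case therefore contributes $O(\varepsilon)D_{ij}$ as well. ∎

## B Analysis of Stage II

**Lemma B.1.** *The tuple $\nu$ is a fractional clustering, it agrees with $\mu^*$ on the tiny clusters, and $\mathrm{cost}(\nu)\le(\alpha+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* **Feasibility.** Each $\nu_j$ has total mass 1. Since $n_i\,\mathrm{in}_i(v)\le1/M$ and $q_P\ge\varepsilon$, we have
$$\sum_ie_{ji}\le(k/M)\,\mu'_j\le\varepsilon\mu'_j\le\tilde\mu_j,$$
so $\nu_j\ge0$. Also $\sum_jn_je_{ji}=n_i\,\mathrm{in}_i$ and $\|\mathrm{in}_i\|_1=\|\mathrm{out}_i\|_1$. Hence, at every point,
$$\sum_jn_j\nu_j=1+\sum_in_i(\mathrm{in}_i-\mathrm{out}_i)+\sum_in_i(\mathrm{out}_i-\mathrm{in}_i)=1 .$$
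Tiny clusters lie in $S$, which is disjoint from every core. So they neither move nor get evicted.

**Cost.** Consider first $\hat\mu_i=\sum_P\pi_P(q_P\mu_P'+p_Ps_P)$, in which the moving mass sits at the representatives. Expand its cost bilinearly. Bound the terms $q_Pq_Q\,d(\mu'_P,\mu'_Q)$ by Lemma A.4. Bound the other terms by the tests $d(s_P,\mu_Q')\le\theta\,d(s_P,\mu_Q^*)$ and (8). This gives
$$\mathrm{cost}(\hat\mu)\le\sum w_{PQ}\big(d_{PQ}+2q_Pq_Q\min(r_P,r_Q)\big)+O(\varepsilon)\mathrm{OPT}.$$

We now transport $\hat\mu_j$ to $\nu_j$, measuring the cost as mass times distance. Spreading each $s_Q$ to $\xi_Q$ turns $\hat\mu_j$ into $\tilde\mu_j$ at cost at most $\sum_Q\pi_Qp_QR_Q$.

An eviction by cluster $i$ moves at most $\mu_j'(v)/M$ mass from a point $v\in Z_i$ to points of $Z_i$. The distance is at most $2\Delta_i/\varepsilon\le2r(v)/\varepsilon^2$. So all evictions from cluster $j$ cost at most
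$$\frac{2k}{M\varepsilon^2}\,r(\mu_j')=2\varepsilon\,r(\mu'_j)\le2\varepsilon\theta\Delta_j .$$
The last step uses (5) and the tests, since $r$ equals some $d(s,\cdot)$ on each cell.

The average distance to a probability vector is a 1-Lipschitz function. So $d(\nu_i,\nu_j)-d(\hat\mu_i,\hat\mu_j)$ is at most the sum of the transport costs of clusters $i$ and $j$. Therefore
$$\mathrm{cost}(\nu)\le\sum w_{PQ}(d_{PQ}+\chi_{PQ})+O(\varepsilon)\mathrm{OPT},$$
and Lemma A.3 completes the proof. ∎

**Lemma B.2.** *Let $\nu$ be a fractional clustering in which $n_j\nu_j$ is a 0/1 vector for every tiny $j$. One can find, in deterministic polynomial time, a clustering with the prescribed sizes and cost at most $(1+2\varepsilon)\,\mathrm{cost}(\nu)$.*

*Proof.* Let $o_i\in V$ minimize $d(o_i,\nu_i)$, so that $d(o_i,\nu_i)\le d(\nu_i,\nu_j)$ for all $j$. Start from $x_i=n_i\nu_i$, and define
$$\Phi(x)=\sum_{i,j}A_{ij}\,d(x_i,x_j)+2\sum_i\sum_{j\text{ not tiny}}A_{ij}\sum_ux_i(u)\big(1-x_i(u)\big)\,d(u,o_i).$$
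Every non-tiny $j$ has $1\le\varepsilon n_j$, so initially $\Phi\le(1+2\varepsilon)\,\mathrm{cost}(\nu)$.

The fractional entries of $x$ form a bipartite graph between points and clusters. All row and column sums are integers, so this graph has no vertex of degree one. If it has an edge, it therefore has a simple cycle. Let $z$ have alternating entries $\pm1$ along this cycle. Each $z_i$ is either zero or a difference of two unit masses at points $u,u'$, and $z_j=0$ for tiny $j$. If $z_i\ne0$, then
$$d(z_i,z_j)\le2d_{uu'}\le2\sum_vz_i(v)^2\,d(v,o_i).$$
Hence the coefficient of $t^2$ in $\Phi(x+tz)$ is non-positive, and $\Phi$ is concave along $z$.

At one of the two endpoints of the feasible segment in direction $z$, the value of $\Phi$ is thus no larger. Moving there preserves all row and column sums and makes another entry integral. After at most $nk$ steps, $x$ is a clustering and $\Phi(x)$ is its cost. ∎

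*Proof of Theorem 5.1.* Lemmas B.1 and B.2, applied to the stable round of the branch with correct guesses, give the approximation guarantee. There are polynomially many branches. Each solves a constant number of convex quadratic programs, so all numbers have polynomial bit length and the total time is polynomial. ∎

## C Sums of Objectives

Suppose now that the cost is a sum of objectives $(\star)$, each with its own matrix and its own metric on $V$. The cluster sizes are still prescribed.

**Theorem C.1.** *For fixed $k$ and a fixed number of objectives, there is a polynomial-time 3-approximation. Under Almost-ETH, there is no polynomial-time $(3-\varepsilon)$-approximation for any $\varepsilon>0$, even with two objectives and $k=4$.*

*Proof.* The algorithm is that of Avdiukhin et al. [2024, Theorem B.3], with separate centers for each metric. For each objective, guess the centers $c_i$ of Section 5. Replace $d_{uv}$, for $u\in C_i$ and $v\in C_j$, by the upper bound $d(u,c)+d(c,v)$ with $c=c_{\min(i,j)}$. Since $d(c_i,\mu_i^*)+d(c_i,\mu_j^*)\le3D_{ij}$, this at most triples the cost of the optimal clustering. With the sizes fixed, the new objective is linear, so min-cost flow minimizes it.

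For the lower bound, fix a small $\gamma>0$. Take an instance of Gap-Clique$(\gamma)$ on $N$ vertices, where we may assume $1/\gamma\le K<N$. The points are two copies of $V(G)$, with two metrics:

- The metric $d$ is 2 within a copy. Across copies, it is 1 for adjacent vertices and 3 otherwise.
- The metric $d'$ is $\gamma$ within a copy and $3N^2$ across copies.

The cluster sizes are $K,K,N-K,N-K$, and the objective is
$$\bar d(C_1,C_2)+\bar d'(C_1\cup C_3,\ C_1\cup C_3).$$

In the YES case, let $C_1,C_2$ be the two copies of the clique, and let $C_3$ complete the first copy. The cost is at most $1+3\gamma$.

In the NO case, the second term exceeds 3 unless $C_1\cup C_3$ is exactly one copy. If it is, then $C_2$ lies in the other copy. As in Theorem 4.2, at most a $4\gamma$ fraction of the pairs in $C_1\times C_2$ are adjacent, so the first term is at least $3-8\gamma$. Taking $\gamma$ small and applying Fact 2.1 completes the proof. ∎
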